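# Orthogonal Matching Pursuit without Refinement: Root-Exponential Convergence for an Off-Grid Sinusoid

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Orthogonal Matching Pursuit (OMP) misplaces a frequency and cannot move it, it compensates by selecting more sinusoids. We determine how many it needs. For one noiseless off-grid sinusoid and any oversampling factor of at least 10, the residual after $m$ iterations is $\exp(-m^{1/2+o(1)})$, uniformly in the number of samples $N\ge 5(m+1)$. Accuracy $\varepsilon$ therefore costs $\log^{2+o(1)}(1/\varepsilon)$ iterations on long records, although $O(\log(1/\varepsilon))$ grid atoms would suffice. The lower bound extends to mixtures and to exact search over the continuum. The analysis rests on a phase function of the residual that evolves monotonically.

## I. Introduction

Greedy line spectral estimators extract sinusoids one at a time from $N$ equispaced samples. We measure frequency in DFT bins, $\omega=2\pi x/N$, and center the time axis. The atoms and the observation are then

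$$\mathbf v(x)=N^{-1/2}\big[e^{2\pi i\nu x/N}\big]_{\nu=-(N-1)/2}^{(N-1)/2},\qquad \mathbf y=\sum_{l=1}^K g_l\mathbf v(a_l)+\mathbf z, \tag{1}$$

where $\mathbf z$ is noise.

Newtonized OMP (NOMP), due to Mamandipoor, Ramasamy and Madhow [1], readjusts all earlier frequencies after each detection. Its authors compare it with two algorithms that omit this cyclic refinement. DOMP is OMP on a grid oversampled by a factor $\gamma$, and NOMP– refines only the newest frequency. In their experiments, both leave a residual after $K$ noiseless iterations, and DOMP reports extra sinusoids to make up for earlier errors. Their rate bound, of order $m^{-1/2}$, is the same for all three algorithms.

We ask how quickly the extra sinusoids repair an error that has been frozen in. The rate turns out to be faster than every power of $m$ and slower than every geometric rate.

### A. Contributions

(1) On a noiseless mixture, pursuit without cyclic refinement leaves a residual of at least $\Theta\,(m+K)^{-C(\sqrt m+K)}$. The explicit factor $\Theta$ measures the frozen error (Theorem 1).

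(2) On one noiseless sinusoid with $\gamma\ge10$, the relative residual is at most $\exp(-\sqrt m/\log^C m)$ (Theorem 2). The exponent $1/2$ is therefore exact. This covers the value $\gamma=20$ used for DOMP in [1].

(3) We deduce that OMP needs nearly $s^2$ iterations to match the best $s$ grid atoms. We also bound from below the model order reported under the Constant False Alarm Rate (CFAR) rule of [1].

### B. Related work

The $m^{-1/2}$ bound in [1] follows the general theory of [2], [3]. Siegel and Xu [4] and Li and Siegel [5] sharpen that theory using entropy numbers. Our dictionary contains an orthonormal basis, so their bounds remain of order at least $m^{-1/2}$ for $m\le N$. Rates for greedy kernel interpolation [6] concern a fixed domain, whereas ours has length $N$. Guarantees under restricted isometry [7] do not apply to fine grids.

Basis mismatch is studied in [8], and exact recovery with continuous dictionaries in [9]. The closest work is that of Han, Huang, Wang and Zhang [10]. They show that a preconditioned OMP with refinement recovers $K$ separated tones in $K$ iterations. They also show that, without refinement, the required separation grows with the dynamic range. Those results concern the first $K$ iterations, and we know of no earlier determination of the rate beyond them.

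We use several existing ideas. Volume arguments for greedy selection appear in [5] and in the theory of Leja points. Bounds polynomial in the sparsity, like Lemma 1, are a theme of [11]. Our phase function and the orthogonal basis in Lemma 10 are modeled on de Branges spaces [12], and related phase functions occur in rational approximation of the exponential [13]. The integral representations in Lemma 6 are classical [14].

**Outline:** Section II defines the algorithms and Section III introduces the phase. Sections IV and V prove the lower and upper bounds. Section VI gives consequences, and Section VII concludes.

**Notation:** For a frequency, $|x|$ is its distance to $N\mathbb Z$. The *spectrum* of $\mathbf f\ne0$ is $f(x)=\mathbf v(x)^H\mathbf f$. It has at most $N-1$ zeros per period and satisfies

$$\int_0^N|f|^2=\|\mathbf f\|^2,\qquad \|f\|_\infty\le\|\mathbf f\|,\qquad \|f'\|_\infty\le\pi\|f\|_\infty .$$

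We put $\operatorname{sn}x=\sin(\pi x/N)$. The spectrum of $\mathbf v(0)$ is $D(x)=\sin(\pi x)/(N\operatorname{sn}x)$. The distance from $\mathbf v(x)$ to the span of the atoms with frequencies in $X$ is $p(x,X)$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend at most on the parameter $t$ below.

## II. Pursuit without Cyclic Refinement

Let $X_k=\{\xi_0,\dots,\xi_{k-1}\}$ be the selected frequencies, called *nodes*. Let $\mathbf r_k$ be the least squares residual of $\mathbf y$ on their atoms, and let $M_k=\|r_k\|_\infty$. A *$t$-pursuit*, or weak OMP, continues while $\mathbf r_k\ne0$ and selects any $\xi_k$ with $|r_k(\xi_k)|\ge tM_k$.

Exact search over the continuum has $t=1$. By M. Riesz's lemma [15, Sec. 5.1], a spectrum has modulus at least $\|f\|_\infty\cos\pi d$ at distance $d\le1/2$ from its peak. Hence DOMP with $\gamma>1$ is a $t$-pursuit with $t=\cos(\pi/2\gamma)$. So is NOMP–, which accepts only refinements that improve on the grid maximum.

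One iteration reduces the energy by

$$\Delta_k=\|\mathbf r_k\|^2-\|\mathbf r_{k+1}\|^2=|r_k(\xi_k)|^2/p(\xi_k,X_k)^2 .$$

Since $r_k$ vanishes on $X_k$, we obtain

$$\Delta_k\ge t^2M_k^2,\qquad p(\xi_k,X_k)\ge \frac{tM_k}{\|\mathbf r_k\|},\qquad |\xi_k-\xi_j|\ge \frac t\pi\quad(j<k). \tag{2}$$

**Lemma 1.** *If $\mathbf f$ is a combination of $q$ atoms, then $\|\mathbf f\|\le Cq^2\|f\|_\infty$.*

The proof is in Appendix I.

## III. The Phase of the Residual

Let $X$ consist of $k<N$ distinct nonzero frequencies, and let $\mathbf r$ be the residual of $\mathbf v(0)$. Then

$$r=\sum_{\eta\in X\cup\{0\}}c_\eta D(\cdot-\eta)$$

with real coefficients, $c_0=1$, and $r(0)=\|\mathbf r\|^2$. Define

$$s(x)=\sum_{\eta\in X\cup\{0\}}\frac{c_\eta e^{i\pi(x-\eta)}}{N\operatorname{sn}(x-\eta)},\qquad A=|s|,\qquad u(x)=-\frac\pi N\cot\frac{\pi x}N .$$

On the real line $r=\Im s$, and we call $A$ the *envelope*. The coordinate $u$ maps $(0,N)$ increasingly onto $\mathbb R$ and is concave on $(0,N/2)$. For $|x|,|y|\le N/4$ we have $|u(x)-u(y)|\asymp|x-y|/|xy|$.

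**Lemma 2.** *Suppose that all $c_\eta\ne0$. There is a real analytic phase $\vartheta$ with $s=\pm Ae^{i\vartheta}$ and*

$$\vartheta(0)=0,\qquad \vartheta'\le\pi,\qquad \vartheta(x+N)=\vartheta(x)+(N-k)\pi .$$

*In particular, $\pi(x-k)\le\vartheta(x)\le\pi x$ on $[0,N]$. At each node, $\vartheta\in\pi\mathbb Z$ and $\vartheta'=0$.*

**Proof:** We can write

$$s(x)\prod_{\eta\in X\cup\{0\}}\operatorname{sn}(x-\eta)=e^{i\pi(1-k/N)x}Q(e^{2\pi ix/N}),\qquad \deg Q\le k. \tag{3}$$

The function $G=\pi rs/u'$ is periodic, bounded and analytic in the closed upper half-plane. On $\mathbb R$, $\Im G=\pi r^2/u'\ge0$. Thus $\Im G>0$ above the axis and at $i\infty$, and the real zeros of $G$ are simple.

It follows that $Q$ has no zero in the open unit disc. A zero on the circle cannot correspond to a point of $X\cup\{0\}$, because $c_\eta\ne0$. Anywhere else it would give a double zero of $G$.

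Let $\vartheta$ be the continuous argument of (3), shifted by a multiple of $\pi$ so that it vanishes at 0. A root $q$ with $|q|>1$ contributes

$$\frac\pi N\Big(1-\frac{|q|^2-1}{|e^{2\pi ix/N}-q|^2}\Big)\le\frac\pi N$$

to $\vartheta'$, and this contribution has mean zero. That gives the displayed properties. At a node, $s$ has a pole and $r$ vanishes, so $\sin\vartheta$ vanishes to at least second order. ∎

**Lemma 3.** *Let tildes refer to $X\cup\{\xi\}$, and let $\Delta=\|\mathbf r\|^2-\|\tilde{\mathbf r}\|^2$. Then*

$$\tilde sr-s\tilde r=\frac{\Delta\,u'}{\pi\,(u(\xi)-u)} . \tag{4}$$

**Proof:** The function $\pi(\tilde sr-s\tilde r)/u'$ is periodic, real on $\mathbb R$, and bounded at $\pm i\infty$. Its only possible pole is a simple one at $\xi$. As $x\to0$, it equals $(r(0)-\tilde r(0))x+O(x^2)=-\Delta/u+O(u^{-2})$. It is therefore the rational function $\Delta/(u(\xi)-u)$ of $u$. ∎

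## IV. The Need to Refine

We first show that a single node has limited effect.

**Lemma 4.** *If $|X|=k\le N/5$ and $N\ge10$, then*

$$p(a,X\cup\{\xi\})\ge c\,(k+1)^{-2}\min(1,|a-\xi|)\,p(a,X).$$

**Proof:** We may take $a=0\notin X$. Apply Lemma 2 after discarding the nodes with zero coefficient. The phase takes each of the values $\pi,\dots,(k+1)\pi$ on $[1,2k+1]$. So $r$ has a zero $z\notin X$ in that interval.

The spectrum $f(x)=r(x)\operatorname{sn}(x-\xi)/\operatorname{sn}(x-z)$ vanishes on $X\cup\{\xi\}$, and $|f(0)|\gtrsim\|\mathbf r\|^2|\xi|/z$. Using $|r(x)|\le\pi\|\mathbf r\||x-z|$ near $z$, we get $\|\mathbf f\|\lesssim(1+z+|\xi|)\|\mathbf r\|$. Finally, $p(0,X\cup\{\xi\})\ge|f(0)|/\|\mathbf f\|$. ∎

**Lemma 5.** *Let $2\le m\le N/5$. If a $t$-pursuit has $p(\xi_k,X_k)\ge p_0$ for all $k<m$, then for every $a$,*

$$p(a,X_m)\ge\min(1,\operatorname{dist}(a,X_m))\,(p_0/m)^{C\sqrt m}.$$

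**Proof:** Let $Y$ be $X_m$ without the node nearest to $a$. By Lemma 4, it suffices to bound $p(a,Y)$. All nodes of $Y$ are at least $t/2\pi$ from $a$. Deleting one of them therefore multiplies $p(a,\cdot)$ by at most $\lambda=Cm^2$.

We claim that every nonempty $Y'\subset Y$ contains a node $\eta$ with

$$p(\eta,Y'\setminus\{\eta\})\le4m\lambda\,p(a,Y').$$

This is trivial if $p(a,Y')\ge1/2$. Otherwise, the best approximation of $\mathbf v(a)$ from $Y'$ has a coefficient of modulus at least $1/2m$, say at $\eta$. Subtracting the best approximation from $Y'\setminus\{\eta\}$ proves the claim.

Delete $j=\lfloor\sqrt m\rfloor$ such nodes in succession. The volume spanned by the atoms of $Y$ is a product of successive distances, taken in any order. The order of selection shows that it is at least $p_0^m$. Hence

$$p_0^m\le\big(4m\lambda^jp(a,Y)\big)^j,$$

which gives the result. ∎

**Theorem 1.** *Run a $t$-pursuit on (1) with $\mathbf z=0$ for $m\ge2$ iterations, where $m+K\le N/5$. For each $l$, put*

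$$\Theta_l=|g_l|\min(1,\operatorname{dist}(a_l,X_m))\prod_{l'\ne l}\min(1,|a_l-a_{l'}|).$$

*Then*

$$\|\mathbf r_m\|\ge\Theta_l\,(m+K)^{-C(\sqrt m+K)} .$$

**Proof:** By (2) and Lemma 1, Lemma 5 applies with $p_0=c(m+K)^{-2}$. Also,

$$\|\mathbf r_m\|\ge|g_l|\,p\big(a_l,X_m\cup\{a_{l'}:l'\ne l\}\big).$$

Add the $K-1$ other true frequencies one at a time using Lemma 4. ∎

## V. Convergence for a Single Frequency

Throughout this section, $\mathbf y=\mathbf v(0)$ and $t=\cos(\pi/20)$. We take $m$ larger than an absolute constant, $k\le m\le N/20$, and $\Lambda=\log m$.

We assume $\xi_0\ne0$, since otherwise the pursuit ends at once. From $|D(\xi_0)|\ge t$ we get $|\xi_0|\le0.1$. By (2), $|\xi_j|\ge0.2$ for $j\ge1$.

The nodes will form a cluster around the true frequency. We show that the residual develops inverse square root peaks at the two edges of this cluster. Each iteration then removes a fraction $m^{-1/2-o(1)}$ of the energy. Statements about positive frequencies also hold for negative ones, by reflection.

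### A. Location of the nodes

Put $n=N-k$ and $\beta=0.55$. We call $X$ *clustered* if all $c_\eta\ne0$ and there are consecutive points $b<b'$ of $X\cup\{0,N\}$ such that

$$0\le\vartheta\le\beta\pi\ \text{ on }[0,b],\qquad 0\le n\pi-\vartheta\le\beta\pi\ \text{ on }[b',N].$$

The empty set is clustered, with $\vartheta(x)=\pi x$.

A *Pick function* on an interval is a real function that extends to an analytic self-map of the upper half-plane. By Nevanlinna's representation [14], its derivative has the form

$$\varphi(\zeta)=c_\varphi+\int\frac{d\mu(v)}{(v-\zeta)^2}, \tag{5}$$

where $c_\varphi\ge0$ and $\mu\ge0$ is supported outside the interval.

**Lemma 6.** *Let $X$ be clustered.*

*(a) The phase maps $(b,b')$ increasingly onto $(0,n\pi)$. On $(b,b')$, $A^2\vartheta'$ is a positive multiple of $u'P(u)$, where $P(v)=1+\sum_{\eta\in X}F_\eta/|v-u(\eta)|$ and $F_\eta>0$.*

*(b) Let $h$ be the inverse map and $T=u\circ h$. Each of $h'$, $T'$ and $A^2\circ h$ has the form (5) on $(0,n\pi)$. Each is therefore convex and satisfies*

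$$-2/\zeta\le\varphi'/\varphi\le2/(n\pi-\zeta). \tag{6}$$

*(c) Put $\Phi=\pi A^2/(\|\mathbf r\|^2u')$, $z_j=h(j\pi)$ and $d\psi=d\vartheta-\pi\sum_{j=1}^{n-1}\delta_{z_j}$. Then*

$$\log\big(\Phi(x)|\sin\vartheta(x)|\big)=-\frac1\pi\int_0^N\log|u(y)-u(x)|\,d\psi(y). \tag{7}$$

**Proof:** (a) The derivative $\vartheta'$ vanishes at each node $\eta$. By Rolle's theorem, it also vanishes at a point $\eta^*$ between $\eta$ and the next point of $X\cup\{0,N\}$ in the direction away from $(b,b')$. Since $\vartheta'|Q|^2$ is a trigonometric polynomial of degree at most $k$, these $2k$ zeros are all its zeros, real or complex. This proves monotonicity.

By (3), $A^2\vartheta'$ is then a multiple of $u'\prod_\eta\frac{u-u(\eta^*)}{u-u(\eta)}$. Zeros and poles interlace on each side of $(b,b')$, which gives the signs in the partial fraction expansion.

(b) The function $F=e^{2i\vartheta}$ is meromorphic and periodic. It has modulus 1 on $\mathbb R$ and tends to 0 at $i\infty$. By the proof of (a), $F'\ne0$ wherever $F$ is finite in the open upper half-plane.

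Continue the solution $z=h(\zeta)$ of $F(z)=e^{2i\zeta}$ along a path in $\Im\zeta>0$. It enters the upper half-plane because $\vartheta'>0$. It cannot return to $\mathbb R$ or escape to $i\infty$, so the continuation always exists. By the monodromy theorem, $h$ is a Pick function.

Both $u$ and a primitive of $P$ are Pick functions. Composition and part (a) give the other two claims.

(c) As a function of $u$ in the upper half-plane, $\log G$ has bounded imaginary part with boundary values $\psi$, where $\psi(0)=0$. The same is true of $-\frac1\pi\int\log(u(y)-u)\,d\psi(y)$. Their difference is a constant, which is fixed by $G\sim-\|\mathbf r\|^2/u$ at infinity. Taking real parts gives (7). ∎

The nodes and $z_1,\dots,z_{n-1}$ are all the zeros of $r$, and they are simple. Put

$$L=L^+=z_1,\qquad L^-=N-z_{n-1},\qquad E=[u_-,u_+]=[u(z_1),u(z_{n-1})].$$

By Lemma 2, $1\le L^\pm\le k+1$, so $0\in E\subset[-1,1]$. From now on we represent the nodes in $(-L^-,L^+)$.

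By (6), the increments of $h$ over any two fixed subintervals of $[\pi/4,4\pi]$ are comparable. The same holds for $T$.

**Lemma 7.** *If $X$ is clustered, then $A(h(\pi))^2\le0.975\,A(h(\pi/2))^2$.*

The proof is in Appendix II. This estimate determines the required oversampling, since $t^2>0.9755$.

**Lemma 8.** *Every $X_k$ is clustered. Moreover, $|\vartheta_k(\xi_k)|\le\beta\pi$ and $L_k<L_{k+1}<h_k(2\pi)$. On $(0,L_k)$ we have $0\le\vartheta_{k+1}\le\vartheta_k$ and, away from the nodes,*

$$\cot\vartheta_{k+1}-\cot\vartheta_k\ge\frac{c\,u'}{|u(\xi_k)-u|}. \tag{8}$$

*On the arc $(b,b')$ of $X_{k+1}$, the phase drop $\chi_k=\vartheta_k-\vartheta_{k+1}$ lies in $(0,\pi)$, and*

$$\sin\chi_k=\frac{\Delta_k}{\|\mathbf r_k\|\|\mathbf r_{k+1}\|}\cdot\frac1{|u(\xi_k)-u|\sqrt{\Phi_k\Phi_{k+1}}}. \tag{9}$$

**Proof:** Suppose that $X_k$ is clustered. At phases $\pi/2$ and $n\pi-\pi/2$, the envelope equals $|r_k|$. By convexity, $A_k\le M_k$ between these phases. By convexity and Lemma 7, $A_k<tM_k$ on $[z_1,z_{n-1}]$, so no node is selected there. A selection with phase in $[\pi/2,\pi]$ requires $\sin\vartheta_k\ge t$, that is, $\vartheta_k\le\beta\pi$.

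The values $s_k(z_j)$ are real and alternate in sign. By (4), so do the values $r_{k+1}(z_j)$. Thus $r_{k+1}$ has a zero in each interval $(z_j,z_{j+1})$. Together with the $k+1$ nodes, these account for all its zeros.

On $(0,L_k)$, the product $r_kr_{k+1}$ therefore has the sign of $u(\xi_k)-u$. Dividing (4) by it gives

$$\frac{\Re s_{k+1}}{r_{k+1}}-\cot\vartheta_k\ge\frac{\Delta_k\,u'}{\pi M_kM_{k+1}|u(\xi_k)-u|}.$$

Here $M_{k+1}\le M_k+\sqrt{\Delta_k}$, so $M_kM_{k+1}\lesssim\Delta_k$ by (2).

Near an old node $\eta$, $\cot\vartheta_k$ grows like $(x-\eta)^{-2}$, while $r_{k+1}$ has a simple zero. Hence $s_{k+1}$ keeps its pole at $\eta$. It also has a pole at $\xi_k$, because $\Delta_k>0$. So Lemma 2 applies to $X_{k+1}$, and (8) follows.

By (8), $\cot\vartheta_{k+1}$ is bounded below on compact subsets of $[0,L_k)$. Hence $\vartheta_{k+1}$ cannot leave $[0,\pi)$ there, and $\vartheta_{k+1}\le\vartheta_k$. This shows that $X_{k+1}$ is clustered.

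Finally, (4) gives (9) with $|\sin\chi_k|$ on the left. The right side does not vanish on the arc, and $\chi_k(L_k)\in(0,\pi)$. ∎

### B. Size of the envelope

We call $x$ *regular* if $3\pi\le\vartheta(x)\le(n-3)\pi$. A point that is regular at some time is regular at all earlier times.

Suppose that $x$ is regular at time $k+1$. The distances from $u(x)$ to corresponding ends of $E_k$ and $E_{k+1}$ are then comparable, and $x-L_k\asymp x-L_{k+1}$. Both facts follow from $L_{k+1}<h_k(2\pi)$ and the comparability of increments.

**Lemma 9.** *If $2\pi\le\vartheta(x)\le(n-2)\pi$, then*

$$\Phi(x)\asymp\frac{e^{-J(x)}}{\sqrt{(u(x)-u_-)(u_+-u(x))}},\qquad J(x)=\frac1\pi\int_{-L^-}^{L^+}\frac{|\vartheta(y)|\,u'(y)}{|u(y)-u(x)|}\,dy. \tag{10}$$

*For two such points with coordinates $u_1<u_2$, the ratio of the values of $\Phi$, in either order, is at most*

$$C\sqrt{\frac{(u_2-u_-)(u_+-u_1)}{(u_1-u_-)(u_+-u_2)}}. \tag{11}$$

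*If $x\le N/8$ is regular and $d=x-L$, then $\vartheta'\lesssim\vartheta(x)/d$ and $|(\log A)'|\lesssim1/d$ on $[x,x+d]$.*

**Proof:** In (7), integrate by parts over $[0,z_1]$ and $[z_{n-1},N]$, including half of each of the jumps at $z_1$ and $z_{n-1}$. This gives the logarithm of the right side of (10).

What remains is the error of the trapezoidal rule, with nodes $\pi,\dots,(n-1)\pi$, for the function

$$\log|\zeta-\zeta_0|+\log\frac{T(\zeta)-T(\zeta_0)}{\zeta-\zeta_0},\qquad\zeta_0=\vartheta(x).$$

The first term contributes $\log|\sin\zeta_0|+O(1)$. The quotient in the second term is $c_{T'}+\int d\mu(v)/((v-\zeta)(v-\zeta_0))$. Its logarithm is convex, with derivative bounded by $1/\pi$ on this range, so it contributes $O(1)$. This proves (10).

Since $|\vartheta|\le\pi$ in $J$, the part of $J$ from $y>0$ has $u$-derivative in $[-(u-u_-)^{-1},0]$. The part from $y<0$ has derivative in $[0,(u_+-u)^{-1}]$. This gives (11).

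For a small absolute $c$, the phase is at least $2\pi$ on $[x-cd,x+d]$. The image of this interval under $u$ has length at most $C$ times its distance to the ends of $E$. Thus $\Phi$, $P$ and $\vartheta'\propto P/\Phi$ vary by bounded factors on it. It follows that $d\,\vartheta'\lesssim\vartheta(x)$ there, and (6) gives the bound on $(\log A)'$. ∎

Define the *depth* of the $j$th selection by $w_j=\operatorname{dist}(u(\xi_j),E_j)$. By Lemma 8 and $\vartheta'\le\pi$, the node $\xi_j$ is at least $0.45$ from the ends of $(-L_j^-,L_j^+)$. Hence $w_j\gtrsim\xi_j^{-2}$ for $j\ge1$. The next lemma shows that deep selections are rare.

**Lemma 10.** *For $v\in E_k$,*

$$\sum_{1\le j<k}\frac{w_j}{|v-u(\xi_j)|}\lesssim\Lambda^3,\qquad\sum_{1\le j<k}\sqrt{w_j}\lesssim\Lambda^3 .$$

**Proof:** At time $j$, consider $r$ and the spectra $f_i=r/(u-u(z_i))$ for $1\le i<n$. They all vanish on $X_j$, so $\langle f_i,r\rangle=f_i(0)=0$. Partial fractions then give $\langle f_i,f_{i'}\rangle=0$ for $i\ne i'$. These $n$ functions thus form an orthogonal basis of the spectra vanishing on $X_j$.

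The projection of $\mathbf v(x)$ onto this space has coordinates $r(x)/\|\mathbf r\|$ and $f_i(x)/\|\mathbf f_i\|$. Subtract $r(x)/r(\xi_j)$ times the projection of $\mathbf v(\xi_j)$. This removes the first coordinate and multiplies the others by $(u(\xi_j)-u(x))/(u(\xi_j)-u(z_i))$. Therefore

$$p(x,X_{j+1})\le\frac{|u(x)-u(\xi_j)|}{w_j}\,p(x,X_j).$$

Consider the selections with $w_j\ge w$ and with $u(\xi_j)$ in a given interval of length $w/2$. Each earlier one at least halves $p$ at the last one. By (2) and Lemma 1, $p\gtrsim m^{-2}$ at every selection. So there are $O(\Lambda)$ of them.

It follows that $O(\Lambda\ell/w)$ selections have $w_j\asymp w$ and $|v-u(\xi_j)|\asymp\ell$. Since $m^{-2}\lesssim w_j\le|v-u(\xi_j)|\lesssim1$, there are $O(\Lambda^2)$ dyadic pairs $(w,\ell)$. This proves the first bound. The second follows on taking $v=0$, because $\sqrt{w_j}\lesssim w_j/|u(\xi_j)|$. ∎

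**Lemma 11.** *Let $x$ be regular at time $j+1$, and let $\rho$ be the distance from $u(x)$ to the nearer end of $E_j$. Then $\sin\chi_j(x)\lesssim\sqrt{w_j/\rho}$.*

**Proof:** By reflection, take $\xi_j>0$. We have $w_j\ge T_j(\pi)-T_j(\beta\pi)$, so $T_j(4\pi)\le u_0:=u_-+Cw_j$. If $\rho\le Cw_j$, there is nothing to prove.

Otherwise $u_0<u(x)$, and the point with coordinate $u_0$ is regular at time $j+1$. Compare (9) at the two points using (11), and use $\sin\chi_j\le1$ at $u_0$. This gives

$$\sin\chi_j(x)\lesssim\frac{w_j}{u-u_-}\sqrt{\frac{(u-u_-)(u_+-u_-)}{w_j(u_+-u)}}\lesssim\sqrt{\frac{w_j}\rho}. \qquad ∎$$

### C. Rate of convergence

**Theorem 2.** *There are absolute constants $C$ and $m_0$ with the following property. For every $N$, every $\mathbf y=g\mathbf v(a)$, and every $t$-pursuit with $t\ge\cos(\pi/20)$,*

$$\|\mathbf r_m\|\le|g|\exp\big(-\sqrt m/\log^Cm\big)\qquad(m\ge m_0).$$

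*In particular, this holds for DOMP and NOMP– with $\gamma\ge10$.*

**Proof:** The residual is zero for $m\ge N$, and its norm is nonincreasing. Replacing $m$ by $\lfloor m/20\rfloor$ therefore reduces the claim to the setting of this section.

We prove by induction on $k\le m$ that, on both sides of the cluster,

$$\vartheta_k(y)\le\frac{C_0}{\log(2+(L_k-y)/B)}\qquad(0\le y\le L_k). \tag{12}$$

Here $C_0\ge4$ is an absolute constant fixed in Step 3. We take $\Gamma$ to be a sufficiently large power of $\Lambda$, depending on $C_0$, and put $B=\Gamma^3$. The case $k=0$ is trivial. Assume (12) up to time $k$.

*Step 1: a bound on the phase drops.* Let $x\in[L_k+B,2m]$ be regular at time $k$, and put $d_j=x-L_j$. We claim that

$$\sum_{j<k}\frac{\sin\chi_j(x)}{\sqrt{d_j}}\le\Gamma. \tag{13}$$

The term $j=0$ is at most 1. In Lemma 11 we always have $\rho\gtrsim d_j/x^2$. There are three cases for $j\ge1$.

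- Suppose $L_j\le x/2$. Lemma 11 bounds the term by $C\sqrt{w_j}$.

- Suppose $L_j>x/2$ and $\xi_j>0$. Put $R=u(x)-u(\xi_j)$. Then $R\lesssim w_j+d_j/x^2\lesssim w_jd_j$. Lemma 11 and $\sin\chi_j\le1$ give $\sin\chi_j\lesssim\sqrt{w_j/R}$. So the term is at most $Cw_j/R$.

- Suppose $L_j>x/2$ and $\xi_j<0$. Lemma 11 gives $\sin\chi_j(2x)\lesssim\sqrt{w_jx}$. For $i=j,j+1$, the part of $J_i$ from $y<0$ is increasing. Hence, by (12),
$$J_i(x)-J_i(2x)\lesssim\int_0^{L_i}\frac{\vartheta_i(y)}{x-y}\,dy\lesssim C_0\log\Lambda .$$
Thus (10) gives $\Phi_i(x)\gtrsim\Lambda^{-CC_0}\sqrt{x/d_j}\,\Phi_i(2x)$. By (9), the term is at most $\Lambda^{CC_0}\sqrt{w_j}$.

Lemma 10 now yields (13).

*Step 2: the phase grows at nearly full speed outside the cluster.* Keep the same $x$. By (9) and Lemma 9, $\log\sin\chi_j$ varies by $O(d_k/d_j)$ on $[x,x+d_k]$. Therefore $\chi_j$ varies by at most $C\sqrt{d_k/d_j}\,\sin\chi_j(x)$, where the square root allows for values near $\pi/2$.

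Since $\vartheta_k(x)=\pi x-\sum_{j<k}\chi_j(x)$, inequality (13) gives

$$\vartheta_k(x+d_k)-\vartheta_k(x)\ge\pi d_k-C\Gamma\sqrt{d_k}\ge3d_k. \tag{14}$$

If $L_k+B$ were not regular, we could apply (14) at $x=h_k(3\pi)$. Lemma 9 would then bound its left side by an absolute constant, a contradiction.

So $L_k+B$ is regular. Apply (14) with $d_k=B,2B,4B,8B$. Together with the comparability of increments, this gives, for an absolute $C_1\ge1$,

$$\vartheta_k(L_k+16B)\ge45B,\qquad L_{k+1}\le L_k+B,\qquad h_k(\pi/4)\ge L_k-C_1B. \tag{15}$$

The same statements hold at all earlier times.

*Step 3: an advancing edge leaves many nodes behind.* An *epoch* starts at a time $j_1$ with $L_{j_1}\ge2C_1B$. It ends at the first time $j_2$ with $L_{j_2}\ge L_{j_1}+8B$. Suppose that $j_2\le k$, and put $x=L_{j_1}+16B$. By (15), $L_{j_2}\le L_{j_1}+9B$ and

$$\sum_{j_1\le j<j_2}\chi_j(x)\ge45B-(\pi+8\pi B)\ge19B. \tag{16}$$

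We first show that selections with $\xi_j<0$ contribute little to this sum. Let $y_0=h_j(\pi/4)$, so that $y_0\asymp x$ and $\chi_j(y_0)\le\pi/4$. By (6), $A_i\gtrsim A_i(x)$ on $[y_0,x]$ for $i=j,j+1$. So (9) gives $\sin\chi_j\le C\sin\chi_j(x)$ on that interval.

If $C\sin\chi_j(x)<1$, then $\chi_j$ cannot reach $\pi/2$ on the interval. Otherwise, $\chi_j(x)\le\pi C\sin\chi_j(x)$. In both cases $\chi_j(x)\lesssim\sin\chi_j(x)$. By (13) at time $j_2$, these selections contribute at most $C\Gamma\sqrt B\le B$ to (16).

Since $\chi_j<\pi$, at least $5B$ selections in the epoch are positive. Any of them with $\xi_j<L_{j_1}-B$ has $w_j/(u(x)-u(\xi_j))\ge1/17$, by concavity of $u$. By Lemma 10, there are at most $C\Lambda^3\le B$ of those. Each epoch thus selects at least $4B$ nodes in $[L_{j_1}-B,x]$.

Now fix $y\in(0,L_k]$ that is not a node. Start consecutive epochs at the first time that $L_j\ge y+2C_1B$. At that time $\vartheta_j(y)\le\beta\pi$, by (15).

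By (8), $\cot\vartheta_j(y)$ never decreases afterwards, and a selection $\xi>y$ raises it by at least $c/(\xi-y)$. The $i$th epoch therefore adds at least $c/i$. At least $(L_k-y)/9B-C$ epochs are complete by time $k$. Hence

$$\cot\vartheta_k(y)\ge c\log(2+(L_k-y)/B)-C$$

whenever $L_k-y\ge2C_1B$. For the remaining $y$, we use $\vartheta_k\le\pi$.

This gives (12) at time $k$ with an absolute constant that does not depend on $C_0$. Since $\vartheta_{k+1}\le\vartheta_k$ and $L_{k+1}\le L_k+B$, it also gives (12) at time $k+1$, with a larger absolute constant. Taking $C_0$ to be that constant closes the induction.

*Step 4: the peak of the residual.* Fix $k<m$. By reflection, assume that $L=L^+\le L^-$, and put $x=L+B$. The kernel in $J(x)$ is at most $C(1/|y|+1/|x-y|)$. Using (12) and $|\vartheta(y)|\le\pi|y|$, we get on each side

$$\int_0^{L^\pm}\frac{|\vartheta(\pm y)|}y\,dy\le2\pi+\frac{C_0\log L^\pm}{\log(2+L^\pm/2B)}\lesssim\log B .$$

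Together with the integral estimated in Step 1, this gives $J(x)\lesssim\log\Lambda$.

Also, $u(x)-u_-\lesssim B/(xL)$, $u_+-u(x)\lesssim1/L$ and $x\le2BL$. So (10) yields

$$\frac{M_k^2}{\|\mathbf r_k\|^2}\ge\frac{A_k(x)^2}{\|\mathbf r_k\|^2}\gtrsim\frac{e^{-J(x)}}{B^2\sqrt L}\ge\frac1{\Lambda^C\sqrt m}.$$

By (2), $\|\mathbf r_m\|^2\le(1-\Lambda^{-C}m^{-1/2})^m$, which proves the theorem. ∎

## VI. Consequences

**Number of iterations.** Let $\gamma\ge10$, and let a unit sinusoid lie at distance $\delta>0$ from the grid. Let $m(\varepsilon)$ be the number of DOMP iterations needed to reach residual norm $\varepsilon$. For small $\varepsilon\le\delta^2$, Theorems 1 and 2 give

$$c\min\Big\{N,\ \frac{\log^2(1/\varepsilon)}{(\log\log(1/\varepsilon))^2}\Big\}\le m(\varepsilon)\le\log^2(1/\varepsilon)\,(\log\log(1/\varepsilon))^C .$$

**Comparison with the best grid atoms.** Interpolate $\mathbf v(\cdot)$ by a polynomial at the $s$ grid points nearest to $a$. The $j$th of these is within $j/2\gamma$ of $a$, and $\|\mathbf v^{(s)}\|\le\pi^s$. The error is thus at most $(\pi/2\gamma)^s$. For fixed $\gamma\ge2$ and $\delta>0$, and for large $s$ and $N\ge s^2$, DOMP needs at least $cs^2/\log^2s$ iterations to match it.

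**Oversampling is needed.** For $\gamma=1$, OMP keeps the largest DFT coefficients. A tone midway between two bins has coefficients of size $\asymp1/|j+1/2|$. Its residual is therefore $\asymp m^{-1/2}$ for $1\le m\le N/2$.

**Exact search does not replace refinement.** Take $t=1$, large $N$, and $\mathbf y=\mathbf v(0)+\mathbf v(3)/20$. Since $r_0(0)=1$, we have $|D(\xi_0)|\ge0.95$, so $|\xi_0|\le0.2$. Since $|r_0'(0)|\ge1/60$ and $|r_0''|\le1.05\pi^2$, we also have $|\xi_0|\ge1/700$. By (2), no later node is closer to 0. Theorem 1 gives $\|\mathbf r_m\|\ge m^{-C\sqrt m}$ for $2\le m\le N/5-2$.

**CFAR stopping.** With arbitrary noise, Lemma 5 still applies with $p_0=t/\sqrt N$. The rule of [1] stops when $|r_m|^2\le\tau$ on the DFT grid, which forces $\|\mathbf r_m\|^2\le N\tau$. If it stops at an iteration $2\le m\le N/5-K$, the proof of Theorem 1 gives

$$\sqrt m+K\ge\frac c{\log N}\,\log\frac{\Theta_l}{\sqrt{N\tau}+\|\mathbf z\|}.$$

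For DOMP on a fixed off-grid mixture, this lower bound on the reported model order is quadratic in the SNR in decibels, until it reaches the order of $N$.

## VII. Conclusions

On a fixed, sufficiently fine grid, OMP repairs the mismatch of a single sinusoid at a root-exponential rate. The lower bound holds for mixtures and for exact search, so the detection step alone cannot give geometric convergence once a frequency error is frozen in.

The upper bound is proved only for one noiseless sinusoid and $\gamma\ge10$. The two bounds differ by logarithmic factors in the exponent, and their constants are not meant to predict behavior at small $N$. Removing the logarithms, and extending the upper bound to mixtures and to $1<\gamma<10$, remain open.

## Appendix I: Proof of Lemma 1

Put $M=\|f\|_\infty$. Since $\|\mathbf f\|^2\le NM^2$, we may assume $N\ge100q^2$. Write

$$f(z)=e^{i\pi z}R_+(z)+e^{-i\pi z}R_-(z),$$

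where $R_\pm$ are combinations of the $q$ functions $1/\operatorname{sn}(z-\eta)$. Let $\ell(z)$ be the distance from $z$ to the poles, and let $M_\pm=\max_{\Im z=\mp q}|R_\pm|$.

On $\Im z\le q$, apply the maximum principle to

$$R_-(z)\prod_\eta\frac{\operatorname{sn}(z-\eta)}{\operatorname{sn}(z-\eta-2iq)}.$$

Each factor has modulus 1 on the boundary, and its reciprocal is at most $e^{2\pi q/N}(1+\pi q/\ell)$ in modulus. On $\Im z\ge q$, apply the maximum principle to $R_-$ itself. Treating $R_+$ in the same way, we get

$$|R_\pm(z)|\le1.1\,M_\pm(1+\pi q/\ell(z))^q .$$

Since $|f(z)|\le Me^{\pi|\Im z|}$, it follows that $M_\pm\le M+e^{-2\pi q}5^qM_\mp$. Hence $M_\pm\le2M$, and $|R_\pm|\lesssim M$ wherever $\ell\ge q^2$.

Apply Cauchy's formula, with kernel $(\pi/N)/\operatorname{sn}(z-x)$, on the curve $\ell=q^2$. This curve has length at most $2\pi q^3$ per period. We obtain $|f(x)|\lesssim Mq^3/\ell(x)$ for real $x$ with $\ell(x)\ge2q^2$. Use this bound where $\ell\ge2q^3$, and use $|f|\le M$ elsewhere. The result is $\int_0^N|f|^2\lesssim q^4M^2$. ∎

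## Appendix II: Proof of Lemma 7

Put $\zeta_0=\pi/2$, $x=h(\zeta_0)$ and $\alpha=(\log A^2\circ h)'(\zeta_0)$. With the convention $1/\infty=0$, define

$$\kappa(y)=T'(\zeta_0)\Big[\frac1{u(y)-u(x)}-\frac1{u(b')-u(x)}\Big].$$

Differentiate (7), using $(\log u')'=2u$ and $\int d\psi=\pi$. Since $x\le N/4$ and $b'\ge N/2$, we have $2u+u'/(u(b')-u)\le0$ at $x$. Hence

$$\alpha\le\frac1\pi\,\mathrm{p.v.}\!\int_0^N\kappa\,d\psi. \tag{17}$$

Write $\kappa(h(\zeta))=(\zeta-\zeta_0)^{-1}+\nu(\zeta)$. By (5) and the Cauchy–Schwarz inequality,

$$(T(\zeta)-T(\zeta_0))^2\le T'(\zeta)T'(\zeta_0)(\zeta-\zeta_0)^2,$$

so $\nu$ is nonincreasing. Also, $A^2\circ h\propto P(T)T'$ and $P'/P\le1/(u(b')-u)$. At $\zeta_0$ this gives

$$\alpha\le\frac{T''}{T'}+\frac{2T'}{u(b')-T}=-2\nu(\zeta_0). \tag{18}$$

We bound (17) in four parts. Note that $\kappa$ decreases on each side of $x$, and that $\kappa(0)\le0$.

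- Integration by parts shows that $[b',N]$ contributes at most 0.
- In the same way, $[0,b]$ contributes at most $-\beta\kappa(b)=\beta(2/\pi-\nu(0))$.
- The function $\nu$ contributes
$$\frac1\pi\int_0^{n\pi}\nu-\sum_{j=1}^{n-1}\nu(j\pi)\le\frac1\pi\int_0^\pi\nu\le\beta\nu(0)+(1-\beta)\nu(\zeta_0).$$
- With $\gamma_E$ denoting Euler's constant, the term $(\zeta-\zeta_0)^{-1}$ contributes
$$\frac1\pi\Big[\log(2n-1)-\sum_{j=1}^{n-1}\frac1{j-1/2}\Big]=-\frac{\gamma_E+\log2}\pi+O(1/n).$$

Adding the four parts and using (18), we obtain

$$\Big(1+\frac{1-\beta}2\Big)\alpha\le\frac{2\beta-\gamma_E-\log2}\pi+O(1/n).$$

For $\beta=0.55$ and large $n$, this gives $\alpha\le-0.044$.

It remains to pass from the derivative to the ratio. Consider a component $(v-\zeta)^{-2}$ of (5) with $v\le0$, and put $\theta=\zeta_0/(\zeta_0-v)\in(0,1]$. Its logarithmic derivative at $\zeta_0$ is $-4\theta/\pi$. The ratio of its values at $\pi$ and $\zeta_0$ is $(1+\theta)^{-2}\le1-3\theta/4$. The other components have nonnegative derivative and ratio $1+O(1/n)$. Averaging over the components gives

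$$\frac{A(h(\pi))^2}{A(h(\pi/2))^2}\le1+\frac{3\pi}{16}\alpha+O(1/n)\le0.975. \qquad ∎$$

## References

[1] B. Mamandipoor, D. Ramasamy, and U. Madhow, "Newtonized orthogonal matching pursuit: Frequency estimation over the continuum," arXiv:1509.01942.

[2] R. DeVore and V. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, 1996.

[3] A. Barron, A. Cohen, W. Dahmen, and R. DeVore, "Approximation and learning by greedy algorithms," *Ann. Statist.*, 2008.

[4] J. Siegel and J. Xu, "Optimal convergence rates for the orthogonal greedy algorithm," arXiv:2106.15000.

[5] Y. Li and J. Siegel, "Entropy-based convergence rates of greedy algorithms," arXiv:2304.13332.

[6] T. Wenzel, G. Santin, and B. Haasdonk, "Analysis of target data-dependent greedy kernel algorithms," arXiv:2105.07411.

[7] T. Zhang, "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Trans. Inf. Theory*, 2011.

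[8] Y. Chi, L. Scharf, A. Pezeshki, and R. Calderbank, "Sensitivity to basis mismatch in compressed sensing," *IEEE Trans. Signal Process.*, 2011.

[9] C. Elvira, R. Gribonval, C. Soussen, and C. Herzet, "When does OMP achieve exact recovery with continuous dictionaries?" *Appl. Comput. Harmon. Anal.*, 2021.

[10] Y. Han, Z. Huang, Y. Wang, and R. Zhang, "Performance analysis of OMP in super-resolution," arXiv:2208.09111.

[11] X. Chen, D. Kane, E. Price, and Z. Song, "Fourier-sparse interpolation without a frequency gap," *Proc. FOCS*, 2016.

[12] L. de Branges, *Hilbert Spaces of Entire Functions*. Prentice-Hall, 1968.

[13] T. Jawecki and P. Singh, "Unitary rational best approximations to the exponential function," arXiv:2312.13809.

[14] W. Donoghue, *Monotone Matrix Functions and Analytic Continuation*. Springer, 1974.

[15] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.
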